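# ERGODICITY OF SLOW LINEAR LEARNING UNDER POSITIVE CONTINGENT SCHEDULES WITH ARBITRARY LAG DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper asks whether delay of reinforcement can prevent a linear learner from forgetting how it started. The question comes from an example of Lamperti and Suppes [11], the "contingent case with lag $v$," in which the reinforcement on trial $n$ is drawn according to the response on trial $n-v$. They proved ergodic behavior for each fixed $v$, and observed that no method was known for computing the asymptotes when some trials go unreinforced. Their argument waits for a run of identical trials longer than $v$. It therefore needs a bounded lag, and the time it allows for forgetting is exponential in $v$.

We draw the lag afresh on each trial from an arbitrary distribution $(\kappa_\ell)$. Two assumptions are made. The schedule is *positive*: after any response, each response has some chance of being reinforced. And the learning rate $\theta$ is below a threshold, which does not depend on the lag distribution. We prove that the model is then ergodic, however heavy the tail of the lags, and that on trial $n$ the learning curve is within

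$$C\sum_\ell \kappa_\ell \exp\Big(-\frac{bn}{\ell+1/\theta}\Big)$$

of its asymptote. The constants depend neither on $\theta$ nor on the lags. Under the same assumptions the asymptote is a Perron eigenvector up to $O(\theta)$. For two responses and a fixed lag we find the next term explicitly, uniformly in $v$.

The general theory of chains of infinite order does not give this result. One group of criteria restricts the influence of the whole past beyond $n$ steps. It must be square summable in Johansson and Öberg [9], and at most of order $n^{-1/2}$ in Berger, Conache, Johansson and Öberg [2]. Without some restriction, uniqueness of the stationary law can fail, as Bramson and Kalikow [4] showed. In our models this influence is in general at least comparable to the tail of the lag distribution, and may decay as slowly as we please. Criteria of Dobrushin's type (Fernández and Maillard [8]) allow slow decay, but require the influences of the individual past symbols to add up to less than one. This fails here, because the effect of a reinforcement passes undiminished through any run of unreinforced trials.

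Uniqueness with arbitrarily slow decay is known for some special kernels. De Santis and Piccioni [5] prove it for imitation kernels, which are linear in the past, and Dias and Friedli [6] for certain smoothed majority rules. Linearity is also what allowed Estes [7] to compute mean learning curves when every trial is reinforced. It is lost when the chance of reinforcement depends on the response. The closest nonlinear model we know is that of Bertoin and Minchev [3], which also combines a substochastic matrix with a random lag. They obtain uniqueness for their chain when the lag has finite mean or, for a positive matrix, a tail which is $o(n^{-1/2})$. Slow learning without long delays is treated by Norman [12]. Work on delayed stochastic approximation such as [1] estimates the distance of the iterates from equilibrium, which does not settle whether their distribution converges.

Section 2 contains the theory. As in Dobrushin's method, we express the influence of one response through the influences of later ones. But we keep the signs, and the resulting cancellation gives a contraction whenever the process is near the Perron vector. An exponential estimate shows that a chain of influence gains little from the times when it is not. The learning models are defined in Section 3, and the theorems about them are in Section 4. We make no claim for large $\theta$.

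## 2. Chains with Random Lags.

Probability vectors are rows, $|y|$ is the sum of the absolute values of the entries of $y$, and $\mathbf 1$ is the column of ones. For $1\le i\le r$ let $Y(i)$ be a random row of length $r$, taking finitely many values, with nonnegative entries whose sum is at most 1. Let $\Pi$ be the matrix with rows $\Pi_i=EY(i)$. We assume throughout that

$$\text{all entries of }\Pi\text{ are positive.}\tag{2.1}$$

By the Perron–Frobenius theorem there are positive $\rho\le 1$, $\nu$, $h$ with $\nu\Pi=\rho\nu$, $\Pi h=\rho h$ and $\nu\mathbf 1=\nu h=1$. On the invariant subspaces $\{y: yh=0\}$ and $\{B:\nu B=0\}$ the spectral radius of $\Pi$ is less than $\rho$. Taking suitable norms there, and projecting along $\nu$ and $\mathbf 1$ respectively, we get seminorms on rows and columns, and a number $\tau\in(0,1)$, such that

$$\|y\Pi\|\le\tau\rho\|y\|\ \text{ for all rows }y,\qquad \|\Pi B\|\le\tau\rho\|B\|\ \text{ if }\nu B=0.\tag{2.2}$$

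The first seminorm vanishes exactly on the multiples of $\nu$, and the second on the multiples of $\mathbf 1$.

For use in the proofs we add a *blank* symbol $0$. We give $Y(0)$ the mixture of the laws of the $Y(i)$ with weights $\nu_i$, so that its mean is $\Pi_0=\nu\Pi$.

Fix $0<\theta<1$ and a distribution $\kappa$ on $\{0,1,2,\dots\}$, and put $q=1-\theta$. The *state* before trial $n\ge0$ is $x_n=(p_n;A_{n-1},A_{n-2},\dots)$, a probability vector together with a *record* of symbols. On trial $n$ we draw, independently, a response $A_n\in\{1,\dots,r\}$ with law $p_n$, a lag $L_n$ with law $\kappa$, and copies $Y_n(0),\dots,Y_n(r)$ of $Y(0),\dots,Y(r)$. These make up the *outcome* $\omega_n$. We put $Y_n=Y_n(A_{n-L_n})$, $R_n=Y_n\mathbf 1$, and

$$p_{n+1}=(1-\theta R_n)p_n+\theta Y_n=p_n+\theta Y_n(I-\mathbf 1p_n).\tag{2.3}$$

Let $\chi_n^k$ be the indicator that the $k$th entries of $Y_n(0),\dots,Y_n(r)$ are all at least $\delta$, and write $\chi_n=\chi_n^1$. By (2.1) we can fix $\delta>0$ so that $E\chi_n^k\ge\delta$ for each $k$ and all entries of $\Pi$ are at least $\delta$.

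The letters $C,b$ denote positive constants which may change from line to line. *They never depend on $\theta$, $\kappa$ or the initial state.* Define

$$\psi_b(n)=\sum_\ell\kappa_\ell\exp\Big(-\frac{bn}{\ell+1/\theta}\Big).$$

This decreases to zero, and $e^{-b\theta n}\le\psi_b(n)$, $\kappa[n,\infty)\le e^b\psi_b(n)$. Call a measure $\Gamma$ on the nonnegative integers *short* if $\Gamma[n,\infty)\le C\psi_b(n)$ for all $n\ge0$. Splitting sums at $n/2$ shows that then $\Gamma*\psi_b\le C\psi_{b/2}$, and that the convolution of two short measures is short.

**Lemma 2.1.** *Let $k\ge0$ be a sequence on the positive integers with $\sum k(a)\le\gamma<1$ and $k(a)\le C\theta e^{-b\theta a}$. Then*

$$U=\sum_{J\ge0}(\kappa*k)^{*J}\tag{2.4}$$

*is short, and $U\{a\}\le C\theta$ for $a\ge1$. The constants depend only on those in the hypothesis.*

*Proof.* Choose $s>0$, independent of $\theta$, with $\sum k(a)e^{s\theta a}\le(1+\gamma)/2$. If $J$ lags and $J$ steps of $k$ add up to at least $n\geq1$, then either the steps of $k$ add up to at least $n/2$, or some lag is at least $n/(2J)$. Summed over $J$, the first case has mass at most $Ce^{-s\theta n/2}$. The second has mass at most

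$$\sum_{\ell\ge1}\kappa_\ell\sum_{J\ge n/(2\ell)}J\gamma^J\le C\psi_b(n).$$

Finally, $U\{a\}\le(1-\gamma)^{-1}\max k$ for $a\ge1$. ∎

We measure the distance from equilibrium by

$$g_n=|p_n-\nu|+|z_n|,\qquad\text{where } z_0=0,\quad z_{n+1}=qz_n+\theta(R_n-\rho).$$

Note that $g_n\le3$ and $|g_{n+1}-g_n|\le4\theta$. The next lemma is deterministic. Given numbers $0\le\kappa_{t,s}\le\kappa_{t-s}$, put

$$\bar p_t=\nu+\sum_{s=0}^t\kappa_{t,s}(p_s-\nu),\qquad u_n=\theta\sum_{t=0}^{n-1}q^{n-1-t}(Y_t-\bar p_t\Pi).\tag{2.5}$$

**Lemma 2.2.** *There are a constant $M_0$ and a short probability distribution $\Gamma$, determined by $\theta,\kappa,\delta$, such that for every solution of (2.3) and every $M\ge M_0$,*

$$g_n^M\le C_M\Big(\psi_b(n)+\sum_{s=0}^n\Gamma(n-s)|u_s|^M\Big).$$

*Proof.* Put $c_t=\bar p_t\Pi\mathbf 1\in[\delta,1]$, and define probability vectors by

$$\hat p_0=p_0,\qquad \hat p_{t+1}=(1-\theta c_t)\hat p_t+\theta\bar p_t\Pi.$$

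Since $\theta(Y_t-\bar p_t\Pi)=u_{t+1}-qu_t$, the rows $y_t=p_t-\hat p_t-u_t(I-\mathbf 1p_t)$ satisfy

$$y_{t+1}=(1-\theta c_t)y_t+\theta(1-c_t)u_t(I-\mathbf 1p_t)+(u_{t+1}\mathbf 1)(p_{t+1}-p_t).$$

Thus $|y_{t+1}|\le(1-\theta\delta)|y_t|+2\theta(|u_t|+|u_{t+1}|)$. With $k_0(a)=\theta\delta(1-\theta\delta)^{a-1}$ for $a\ge1$, this gives

$$|p_n-\hat p_n|\le C\Big(|u_n|+\sum_{s<n}k_0(n-s)|u_s|\Big).\tag{2.6}$$

For nonzero nonnegative rows put $d(y)=\|y\|/(yh)$. On probability vectors $d$ is Lipschitz and comparable to $|y-\nu|$. By (2.2), $d(y\Pi)\le\tau d(y)$. Also $d(\sum a_iy_i)$, for $a_i\ge0$, is at most the average of the $d(y_i)$ with weights proportional to $a_iy_ih$.

Now $\hat p_n$ is a nonnegative combination of $p_0$, $\nu$ and the rows $p_s\Pi$ with $0\le s<n$. The coefficient of $p_0$ is at most $(1-\theta\delta)^n$. That of $p_s\Pi$ is at most $K(n-s)/\delta$, where $K=\kappa*k_0$. Jensen's inequality yields

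$$d(\hat p_n)^M\le C_1\tau^M\sum_{s<n}K(n-s)d(p_s)^M+C_M(1-\theta\delta)^n,$$

where $C_1=\max h/(\delta\min h)$ does not depend on $M$. Choose $M_0\ge1$ with $C_1\tau^{M_0}\le1/4$. By (2.6) and the inequality $(a+a')^M\le2a^M+C_Ma'^M$,

$$d(p_n)^M\le\frac12\sum_{s<n}K(n-s)d(p_s)^M+C_M\Big((1-\theta\delta)^n+|u_n|^M+\sum_{s<n}k_0(n-s)|u_s|^M\Big).$$

Iteration bounds $d(p_n)^M$ by the convolution of the last term with the measure (2.4) for $k=k_0/2$, which is short. Finally,

$$|z_n|\le|u_n|+\delta^{-1}\sum_{s<n}K(n-s)|p_s-\nu|.$$

One more use of Jensen's inequality proves the lemma, with $\Gamma$ proportional to $(\epsilon_0+K)*U*(\epsilon_0+k_0)$, where $\epsilon_0$ is the unit mass at zero. ∎

We shall have to control $g_n$ when the chain is interfered with. By a *perturbed process* we mean one which starts at time 0 from any state and obeys (2.3), with any of the following changes in the rules.

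(a) For fixed $i<m$, all entries of the record with index at most $i$ are replaced by blanks just before trial $m$.

(b) On finitely many fixed trials the response is set equal to 0, or the lag is given a prescribed value.

(c) The other responses are drawn from probability vectors $p_n+\Delta_n$, where $\Delta_n$ is determined by the past.

The *cost* $\mathcal D$ is the number of interventions under (b) plus $\sum|\Delta_n|$.

**Lemma 2.3.** *There is $b_1>0$ with the following property. Given $\Lambda,\varepsilon>0$, there are $C'>0$ and $\eta\in(0,1)$ such that, if $\theta\le\eta$ and $\psi_{b_1}(m)\le\eta$, then for every perturbed process and every fixed finite set $S$ of trials $n\ge m$,*

$$E\exp\Big(\Lambda\theta\sum_{n\in S}g_n\Big)\le e^{\varepsilon\theta|S|}\big(Ee^{C'\theta\mathcal D}\big)^{1/2}.$$

*Proof.* In (2.5) take $\kappa_{t,s}=0$ if entry $s$ has been erased under (a) by trial $t$, and $\kappa_{t,s}=\kappa_{t-s}$ otherwise. Let $\xi_s=\Pi_{A_s}-(p_s+\Delta_s)\Pi$. Let $\zeta_t$ be $Y_t$ minus its conditional mean given $A_t$ and the past. Set $\xi_s=0$ when the response is prescribed, and $\zeta_t=0$ when the lag is. Then $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ are martingale differences with entries in $[-1,1]$, and

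$$Y_t-\bar p_t\Pi=\zeta_t+\sum_{s=0}^t\kappa_{t,s}\xi_s+e_t,$$

where $|e_t|\le2\kappa(t,\infty)+e_t'$ for some $e_t'\ge0$ with $\sum e'_t\le2\mathcal D$. Let $u_n'$ be the contribution of the martingale differences to $u_n$. Then

$$|u_n|\le|u_n'|+C\psi_b(n)+u_n'',\qquad u_n''\ge0,\qquad \sum_n u_n''\le2\mathcal D.\tag{2.7}$$

Any one entry $X_n$ of $u_n'$ has the form $\sum_i a_{ni}\mu_i$, where the $\mu_i$ are martingale differences bounded by 1 and the coefficients are nonrandom, with

$$0\le a_{ni}\le\theta,\qquad\sum_ia_{ni}\le2,\qquad\sum_na_{ni}\le1.\tag{2.8}$$

Put $w_s=\theta\sum_{n\in S}\Gamma(n-s)$ for $s\ge0$, so that $w_s\le\theta$ and $\sum w_s\le\theta|S|$. For any $\varepsilon_1>0$ we have $g_n\le\varepsilon_1+\varepsilon_1^{1-M_0}g_n^{M_0}$. Since $|u_s|\le2$, Lemma 2.2 and (2.7) give

$$\theta\sum_{n\in S}g_n\le\big(\varepsilon_1+C_2\psi_{b_1}(m)\big)\theta|S|+C_2\theta\mathcal D+C_2\sum_sw_s|u_s'|.\tag{2.9}$$

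Here $C_2$ depends on $\varepsilon_1$, but $b_1$ does not.

The last sum is handled by the standard device of Gaussian linearization. Fix $a>0$ and let $H$ be the matrix with entries $(a\theta^{-1/2}w_s)^{1/2}a_{si}$. By (2.8), $HH^T$ has norm at most $2a\sqrt\theta$ and trace at most $2a\sqrt\theta\sum w_s$. Let $Z$ be an independent standard Gaussian vector. We use the Azuma–Hoeffding bound $E\exp(\sum t_i\mu_i)\le\exp(\frac12\sum t_i^2)$. If $2a\sqrt\theta\le1/2$, it gives

$$E\exp\Big(\frac{a}{2\sqrt\theta}\sum_sw_sX_s^2\Big)=Ee^{Z^TH\mu}\le Ee^{Z^THH^TZ/2}=\det(I-HH^T)^{-1/2}\le e^{\operatorname{tr}HH^T}.$$

Since $2|X_s|\le\sqrt\theta+X_s^2/\sqrt\theta$, it follows that

$$E\exp\Big(a\sum_sw_s|X_s|\Big)\le\exp\big(3a\sqrt\theta\cdot\theta|S|\big).$$

Exponentiate (2.9), separate $\mathcal D$ by the Schwarz inequality, and separate the $r$ entries of $u'$ by Hölder's inequality. The lemma follows on choosing first $\varepsilon_1$ and then $\eta$ small. ∎

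Next we compare two starts at a trial $m$, distinguished by a prime. Suppose that their records differ at most in one place $i\le m$. The case $i=m$ means that $A_m$ is prescribed, differently for the two starts, and is omitted from the outcome. We feed *the same outcomes* to both, and put $\Delta_n=p_n'-p_n$. Then

$$\Delta_{t+1}=(1-\theta R_t)\Delta_t+\theta(Y_t'-Y_t)(I-\mathbf 1p_t').\tag{2.10}$$

Let $\iota_t$ be the indicator of $L_t=t-i$, and put $D=\sum_{t\ge m}\iota_t$. Since $Y_t'=Y_t$ when $\iota_t=0$,

$$|\Delta_{t+1}|\le(1-\theta\delta\chi_t)|\Delta_t|+4\theta\iota_t.\tag{2.11}$$

Hence, with $V_{t,n}=\prod_{t<s<n}(1-\theta\delta\chi_s)$,

$$|\Delta_n|\le|\Delta_m|V_{m-1,n}+4\theta\sum_{t=m}^{n-1}\iota_tV_{t,n},\qquad (EV_{t,n}^2)^{1/2}\le Ce^{-b\theta(n-t)}.\tag{2.12}$$

Let $P$ and $P'$ be the laws of the outcomes when the responses are drawn from $p_n$ and from $p_n'$ respectively. We allow one lag to be prescribed, in the same way under both laws. In every case $D$ is at most 1 plus a sum of independent indicators of total mean at most 1, and it is independent of the $\chi_s^k$.

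**Lemma 2.4.** (i) *For $0\le a\le\delta/8$,*

$$E'\exp\Big(a\sum_n|\Delta_n|\Big)\le\exp\big(Ca(1+|\Delta_m|/\theta)\big).$$

(ii) *If $\Delta_m=0$, the total variation distance between $P$ and $P'$ is at most $C\theta^{1/8}$.*

*Proof.* Summing (2.11) gives $\delta\sum\chi_n|\Delta_n|\le|\Delta_m|/\theta+4D$. Put $s=2a/\delta\le1/4$. The variable $\chi_n$ is independent of the past, and $1-e^{-y}\ge y/2$ on $[0,1]$. Hence the partial products of $\exp\big(s|\Delta_n|(\delta-2\chi_n)\big)$ form a supermartingale. By the Schwarz inequality the expectation in (i) is at most $\big(E'\exp(2s\sum\chi_n|\Delta_n|)\big)^{1/2}$. Since $E'e^{yD}\le\exp(y+e^y-1)$ for $y\ge0$, assertion (i) follows.

For (ii), introduce a third law, under which the responses are drawn from $(p_n+p_n')/2$. We use the chain rule for relative entropy, and bound each term by the corresponding chi-square distance. The relative entropies of $P$ and $P'$ with respect to the third law are then at most $ET$ and $E'T$, where

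$$T=\sum_n\sum_k\frac{\Delta_n(k)^2}{p_n(k)+p_n'(k)}\qquad(0/0=0).$$

By Pinsker's inequality it suffices to bound both expectations by $C\theta^{1/4}$. The estimates below involve only the lags and the $\chi^k_s$, so they hold under both laws.

We have $p_n(k)\ge\theta\delta\sum_{s=m}^{n-1}q^{n-1-s}\chi_s^k$. When $n-m\ge\theta^{-3/4}$, this lower bound has mean at least $\delta^2\theta^{1/4}/2$ and variance at most $\theta$. Call $n$ *bad* if the lower bound is less than $\delta^2\theta^{1/4}/4$ for some $k$. For these $n$, Chebyshev's inequality shows that this has probability at most $C\theta^{1/2}$.

The $n$th term of $T$ is always at most $|\Delta_n|\le4\theta D$. Thus the trials with $n-m<\theta^{-3/4}$ contribute at most $C\theta^{1/4}$ to the expectation. The later bad trials contribute at most $C\theta^{1/4}$, by (2.12) and the Schwarz inequality. The rest contribute at most

$$C\theta^{-1/4}E\sum_n|\Delta_n|^2\le C\theta^{-1/4}\cdot\theta\,ED^2\le C\theta^{3/4},$$

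again by (2.12). ∎

Now fix $N,l\ge0$ and a function $\varphi$ of $\omega_N,\dots,\omega_{N+l}$ with values in $[0,1]$. For any history before trial $n$, let $B_n$ be the column whose $j$th entry is the expected value of $\varphi$ when $A_n=j$ and the chain goes on by the unperturbed rules. For $n<N$ it depends only on the state $x_n$.

For two starts as above at a time $m<N$, with $B_n$ computed along the unprimed history,

$$E'\varphi-E\varphi=\sum_{n=m}^{N+l}E'[\Delta_nB_n].\tag{2.13}$$

(No lag is prescribed here.) Indeed, let $F_n$ be the expected value of $\varphi$ under the unprimed rules, given the outcomes before trial $n$. Unless the response is prescribed, $F_n=p_nB_n$, while under $P'$ the conditional mean of $F_{n+1}$ is $p_n'B_n$. Summing gives (2.13). We prescribe $A_m$ only when $\Delta_m=0$, and then trial $m$ contributes nothing.

Put $\beta_n=\|B_n\|$ for $n<N$. For $N\le n\le N+l$ put $\beta_n=C_0$, a constant at least 1 to be chosen. Given a history before trial $m$, and given $t\ge m$ and $0\le j\le r$, let $E_t^j$ refer to the following continuation. A blank is recorded on trial $m$, and $L_t=t-m$. The later responses are drawn from the vectors $p_n^j$ which would have resulted from recording $j$ on trial $m$. All quantities without the superscript $j$ are computed with the blank. Write

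$$G_{t,n}=\theta\sum_{s=t}^{n-1}g_s.$$

**Lemma 2.5.** *There are constants $\gamma<1$, $\Lambda$, $C_0$, and for all sufficiently small $\theta$ a sequence $k$ satisfying the hypotheses of Lemma 2.1, such that for every $m<N$ and every history,*

$$\beta_m\le\sum_{m\le t<n\le N+l}\kappa_{t-m}\,k(n-t)\max_{0\le j\le r}\Big(E_t^j\big[e^{2\Lambda G_{t,n}}\beta_n^2\big]\Big)^{1/2}.\tag{2.14}$$

*Proof.* Compare $A_m=j\ge1$ with $A_m=0$. Solve (2.10) and substitute in (2.13). Writing $W=W_{t,n}=\prod_{t<s<n}(1-\theta R_s)$, we find that, up to a term independent of $j$,

$$B_m(j)=\theta\sum_{m\le t<n\le N+l}\kappa_{t-m}\,E_t^j\big[W\,(Y_t(j)-Y_t(0))(I-\mathbf 1p_t^j)B_n\big].\tag{2.15}$$

Put $\tilde B_n=B_n-(\nu B_n)\mathbf 1$. Its entries are at most $C\beta_n$ in absolute value, and

$$(I-\mathbf 1p_t^j)B_n=\tilde B_n-\mathbf 1\,(p_t^j-\nu)\tilde B_n,\qquad |p_t^j-\nu|\le g_t+4\theta D.$$

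Write $[X]=\max_j(E_t^jX^2)^{1/2}$. Lemma 2.4(ii) and the Schwarz inequality give $|E_t^jX-E_t^0X|\le C\theta^{1/16}[X]$. So the expectation in (2.15) differs from

$$E_t^0\big[W\,(Y_t(j)-Y_t(0))\tilde B_n\big]\tag{2.16}$$

by at most $C\theta^{1/16}[W\beta_n]+C[g_tW\beta_n]$.

This is where the blank is needed. Under $E_t^0$, trial $t$ reads the blank, and $Y_t(j)$ is never used. For $n<N$ it is therefore independent of $(W,\tilde B_n)$. As a column indexed by $j$, (2.16) is then $\Pi E_t^0[W\tilde B_n]$ plus a multiple of $\mathbf 1$. By (2.2) its seminorm is at most $\tau\rho[W\beta_n]$. For $n\ge N$ the seminorm is at most $CE_t^0W$, and the same bound holds if $C_0$ is large. We have shown that

$$\beta_m\le\theta\sum_{m\le t<n\le N+l}\kappa_{t-m}\Big((\tau\rho+C\theta^{1/16})[W\beta_n]+C[g_tW\beta_n]\Big).\tag{2.17}$$

Let $\theta^{1/16}\le\varepsilon<1$ and write $G=G_{t,n}$. Suppose first that $\theta(n-t)\ge\varepsilon$. Compare $g_t$ and $g_n$ with the averages of $g$ over the first and the last $\lceil\varepsilon/\theta\rceil$ trials of $[t,n)$. This gives

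$$\max(g_t,g_n)\le8\varepsilon+G/\varepsilon\le8\varepsilon e^{G/\varepsilon^2}.$$

Since $\theta\sum_{s=t}^{n-1}(R_s-\rho)=z_n-z_t+\theta\sum_{s=t}^{n-1}z_s$, we also have

$$W\le\exp\big(-\rho\theta(n-t)+17\varepsilon+3G/\varepsilon\big).$$

If $\theta(n-t)<\varepsilon$, the last inequality holds because $W\le1$, and we use $g_t\le3$. Thus (2.17) implies (2.14), with $\Lambda=4/\varepsilon^2$ and

$$k(a)=\theta e^{-\rho\theta a+17\varepsilon}\big(\tau\rho+C\varepsilon+C\,1_{\{\theta a<\varepsilon\}}\big).$$

The sum of this sequence is at most $e^{17\varepsilon}(\tau+C\varepsilon)$, which is less than 1 for a small fixed $\varepsilon$. ∎

**Lemma 2.6.** *There are constants $\theta_0,C'>0$ and $\eta\in(0,1)$, and for $\theta\le\theta_0$ a measure $U$ as in Lemma 2.1, with the following property. Let $\psi_{b_1}(m)\le\eta$ and $m\le n_0\le N+l$. If a perturbed process is run until just before trial $n_0$, at cost $\mathcal D_0$, then*

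$$(E\beta_{n_0}^2)^{1/2}\le C\big(Ee^{C'\theta\mathcal D_0}\big)^{1/4}\,U[N-n_0,\,N+l-n_0].$$

*Proof.* For $n_0\ge N$ this holds because $U\{0\}=1$. Otherwise we iterate (2.14), using Minkowski's inequality at each step. The result is

$$(E\beta_{n_0}^2)^{1/2}\le C_0\sum\ \prod_{i=1}^J\kappa_{t_i-n_{i-1}}k(n_i-t_i)\ \Big(\hat E\exp\Big(2\Lambda\theta\sum_{s\in S}g_s\Big)\Big)^{1/2}.\tag{2.18}$$

The sum is over the finitely many paths $n_0\le t_1<n_1\le\dots\le t_J<n_J$ with $n_{J-1}<N\le n_J\le N+l$. The set $S$ is the disjoint union of the intervals $[t_i,n_i)$. The expectation $\hat E$ depends on the path. It continues the given process from $n_{i-1}$ to $n_i$ by the rule $E_{t_i}^j$, where $j$ is the maximizing index for the history before $n_{i-1}$.

This is again a perturbed process. Each of the $J$ stages adds two interventions and a sum $\sum|\Delta_n|$ to its cost. Lemma 2.4(i) applies to that sum, conditionally on the history before the stage, with initial difference zero.

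Let $\varepsilon>0$, and take $C',\eta$ from Lemma 2.3 for $2\Lambda$ and $\varepsilon$. For small $\theta$,

$$\hat Ee^{C'\theta\mathcal D}\le e^{CC'\theta J}Ee^{C'\theta\mathcal D_0}\le e^{\varepsilon J}Ee^{C'\theta\mathcal D_0}.$$

By Lemma 2.3, the last factor in (2.18) is therefore at most $e^{\varepsilon J+\varepsilon\theta|S|}(Ee^{C'\theta\mathcal D_0})^{1/4}$. We absorb the exponential by replacing $k(a)$ with $k(a)e^{\varepsilon+\varepsilon\theta a}$. For a small fixed $\varepsilon$ this sequence still satisfies the hypotheses of Lemma 2.1, uniformly in $\theta$. Let $U$ be its measure (2.4). Summing over the paths completes the proof. ∎

We can now prove the main estimate.

**Theorem 2.1.** *Assume (2.1). There are $\theta_0,b,C>0$, depending only on the laws of the $Y(i)$, such that for $\theta\le\theta_0$, every $\kappa$, any two initial states $x,x'$, and every function $\varphi$ of $\omega_N,\dots,\omega_{N+l}$ with values in $[0,1]$,*

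$$|E_x\varphi-E_{x'}\varphi|\le C(l+1)\psi_b(N).$$

*Proof.* Put $m=\lfloor N/2\rfloor$. If $\psi_{b_1}(m)>\eta$, the assertion holds for large $C$ and $b\le b_1/2$. So assume $\psi_{b_1}(m)\le\eta$; in particular $m<N$. We may also assume $C'\theta_0\le\delta/8$.

Let $F$ be the expected value of $\varphi$ as a function of the state at time $m$, and let $\bar x=(\nu;0,0,\dots)$. Since $E_x\varphi=E_xF(x_m)$, it suffices to estimate $E_x|F(x_m)-F(\bar x)|$.

For $i<m$ let $x^i$ be $x_m$ with all entries of index at most $i$ replaced by blanks. Only finitely many lags matter for $\varphi$, so $F(x^i)\to F(x_m)$ as $i\to-\infty$. Apply (2.13) with $x^i$ as the unprimed start and $x^{i-1}$ as the primed one. Insert (2.12), condition on $\iota_t=1$, and use the Schwarz inequality. This gives

$$E_x|F(x^{i-1})-F(x^i)|\le C\theta\sum_{m\le t<n\le N+l}\kappa_{t-i}\,e^{-b\theta(n-t)}\,(\hat E\beta_n^2)^{1/2}.$$

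Here $\hat E$ refers to a perturbed process. It follows the ordinary rules from $x$ until time $m$. It then has the entries up to $i$ erased, has $L_t=t-i$, and draws its responses from $p_n+\Delta_n$.

In the same way, taking $x^{m-1}=(p_m;0,0,\dots)$ as the unprimed start and $\bar x$ as the primed one,

$$E_x|F(\bar x)-F(x^{m-1})|\le C\sum_{n=m}^{N+l}e^{-b\theta(n-m)}(\hat E\beta_n^2)^{1/2}.$$

In both cases $|\Delta_m|\le2$, so Lemma 2.4(i) gives $\hat Ee^{C'\theta\mathcal D_0}\le C$. We apply Lemma 2.6 and add the estimates. Since $\sum_{i<m}\kappa_{t-i}=\kappa(t-m,\infty)\le C\psi_b(t-m)$, we obtain

$$E_x|F(x_m)-F(\bar x)|\le C\sum_{n=m}^{N+l}\psi_b(n-m)\,U[N-n,N+l-n]=C\sum_{a=N}^{N+l}(U*\psi_b)(a-m).$$

The theorem follows because $U$ is short and $N-m\ge N/2$. ∎

From now on the records contain no blanks. The states form a compact space in the product topology.

**Theorem 2.2.** *Assume (2.1) and $\theta\le\theta_0$. For every $\kappa$ the chain has a unique stationary distribution, and the law of $x_n$ converges weakly to it from every initial state. In the stationary chain, for every $M\geq1$,*

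$$E|p_n-\nu|^M\le C_M\theta^{M/2},\qquad |Ep_n-\nu|\le C\theta.\tag{2.19}$$

*Proof.* The transition operator preserves continuous functions, so a stationary distribution exists.

Fix $a$ and take $n\ge 2a$. Recompute $p_n$ over the last $a$ trials, starting from $\nu$ and reading a blank whenever the lag exceeds $a$. The result $\tilde p_n$ is a function of $\omega_{n-2a},\dots,\omega_{n-1}$. As in (2.11),

$$E|p_n-\tilde p_n|\le2(1-\theta\delta^2)^a+4\delta^{-2}\kappa(a,\infty).$$

Hence any continuous function of $x_n$ can be approximated in mean, uniformly in $n$ and in the initial state, by a bounded function of a block of outcomes of fixed length. Theorem 2.1 now gives convergence and uniqueness.

For the unperturbed chain, (2.7), (2.8) and the Azuma–Hoeffding bound give $E|u_s|^M\le C_M(\theta^{M/2}+\psi_b(s))$. Letting $n\to\infty$ in Lemma 2.2 proves the first part of (2.19) for $M\ge M_0$, and hence for all $M$.

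Let $\alpha=Ep_n$ in the stationary chain, and let $c=\Pi\mathbf 1$. Taking expectations in (2.3),

$$\alpha\Pi=\sum_\ell\kappa_\ell\,E[c(A_s)\,p_{s+\ell}],$$

where $s$ may be taken as large as we wish. Write $c(A_s)=p_sc+(c(A_s)-p_sc)$. By the moment bound, the first term contributes $(\alpha c)\alpha+O(\theta)$.

The second term has conditional mean zero given $x_s$, so it contributes nothing when $\ell=0$. For $\ell\ge1$, let $\varphi$ be the indicator of $A_{s+\ell}=j$. The contribution to the $j$th entry is $E[(c(A_s)-p_sc)B_s(A_s)]$. By Lemmas 2.6 and 2.1 its absolute value is at most

$$CE\beta_s\le CU\{\ell\}\le C\theta.$$

Thus $\alpha\Pi=(\alpha c)\alpha+O(\theta)$. With $d$ as in Lemma 2.2, it follows that $d(\alpha)\le d(\alpha\Pi)+C\theta\le\tau d(\alpha)+C\theta$. This proves the second part of (2.19). ∎

## 3. Linear Learning Models with Delayed Reinforcement.

On trial $n=0,1,2,\dots$ a subject makes a response $A_n\in\{1,\dots,r\}$ and then receives one of finitely many reinforcing events $E_n$. Let $p_n(j)$ be the conditional probability of response $j$ given all earlier trials. We use the linearity axiom of [11], writing the learning rates as $\theta_k=\theta s_k$ so that they can be made small together.

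**Axiom L.** *If $E_n=k$, then*

$$p_{n+1}(j)=(1-\theta s_k)p_n(j)+\theta s_k\lambda_{jk},\tag{3.1}$$

*where $0\le s_k\le1$, $\lambda_{jk}\ge0$ and $\sum_j\lambda_{jk}=1$.*

An event with $s_k=0$ is an unreinforced trial. The schedule is given by a lag distribution $\kappa$ and by probabilities $\pi_{ik}$ with $\sum_k\pi_{ik}=1$.

**Axiom D.** *Given $A_n$ and all earlier trials, the probability that $E_n=k$ is*

$$\sum_{\ell\ge0}\kappa_\ell\,\pi_{A_{n-\ell},\,k}.\tag{3.2}$$

A lag may reach back before the first trial. For this purpose an arbitrary record $A_{-1},A_{-2},\dots$ is supplied, and together with $p_0$ it forms the *initial condition*. When $\kappa$ is concentrated at $v$, (3.2) is the contingent schedule with lag $v$. When $\kappa$ has unbounded support and the rows of $(\pi_{ik})$ are not all equal, the schedule does not have past dependence of finite length, and Theorem 4.1 of [11] does not apply.

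Define the *mean reinforcement matrix* by

$$\Pi_{ij}=\sum_k\pi_{ik}s_k\lambda_{jk},\qquad1\le i,j\le r.\tag{3.3}$$

We call the schedule *positive* if all these numbers are positive. In that case $\rho$ denotes the Perron root of $\Pi$, and $\nu$ its left eigenvector, normalized to be a probability vector.

In the Estes model the events are $0,1,\dots,r$, with $s_0=0$, and with $s_k=\lambda_{kk}=1$ for $k\ge1$. Then $\Pi_{ij}=\pi_{ij}$. The probabilities $\pi_{i0}$ of an unreinforced trial may be any numbers in $[0,1)$, and may depend on $i$.

## 4. Asymptotic Theorems for Delayed Reinforcement.

In this section the numbers $s_k,\lambda_{jk},\pi_{ik}$ are fixed, and the constants depend only on them unless we say otherwise.

**Theorem 4.1.** *Let a model satisfy Axioms L and D with a positive schedule. There are $\theta_0,b,C>0$ such that the following hold for $0<\theta\le\theta_0$ and for every lag distribution.*

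(i) *The distribution of $p_n$ converges to a limit independent of the initial condition. In particular, so do all its moments.*

(ii) *The law of $(A_n,\dots,A_{n+l})$ has a limit independent of the initial condition, and its total variation distance from that limit is at most*

$$C(l+1)\sum_\ell\kappa_\ell\exp\Big(-\frac{bn}{\ell+1/\theta}\Big).$$

(iii) *The asymptotes $\alpha_j=\lim P(A_n=j)$ satisfy $|\alpha_j-\nu_j|\le C\theta$.*

*Proof.* Let $Y(i)$ equal $s_k(\lambda_{1k},\dots,\lambda_{rk})$ with probability $\pi_{ik}$. Then (3.1) and (3.2) describe the chain (2.3), and positivity of the schedule is (2.1). Parts (i) and (iii) follow from Theorem 2.2. Part (ii) follows from Theorem 2.1 on averaging $x'$ over the stationary distribution. ∎

**Corollary.** *Under the hypotheses of Theorem 4.1, a fixed lag $v$ gives*

$$|P(A_n=j)-\alpha_j|\le C\exp\Big(-\frac{bn}{v+1/\theta}\Big).$$

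*If instead $\kappa[n,\infty)=O(n^{-a})$ for some $a>0$, then $P(A_n=j)-\alpha_j=O(n^{-a})$, with a constant which may depend on $\theta$ and $\kappa$.*

*Proof.* The first assertion is a special case of (ii). For the second, let $L$ have law $\kappa$ and write $\psi_b(n)=\int_0^\infty e^{-y}P(L+1/\theta\ge bn/y)\,dy$. ∎

We turn to the asymptote for two responses and a fixed lag. Let $c_1,c_2$ be the row sums of $\Pi$, and let $\rho'=\Pi_{11}+\Pi_{22}-\rho$ be its second eigenvalue. Put

$$\Omega=\sqrt{\rho^2-\rho'^2},\qquad\beta=\frac{\rho'}{\rho+\Omega},\qquad\sigma^2=\sum_{i,k}\nu_i\pi_{ik}s_k^2(\lambda_{1k}-\nu_1)^2.$$

Note that $|\beta|<1$. In the Estes model $c_i=1-\pi_{i0}$ and $\sigma^2=\rho\nu_1\nu_2$.

**Theorem 4.2.** *For two responses, a positive schedule with fixed lag $v$, and $\theta\le\theta_0$,*

$$\alpha_1=\nu_1-\theta\,\frac{(c_1-c_2)\sigma^2}{2\Omega(\rho-\rho')}\cdot\frac{\beta+e^{-\Omega\theta v}}{1-\beta e^{-\Omega\theta v}}+O(\theta^{3/2}),\tag{4.1}$$

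*uniformly in $v\ge0$.*

*Proof.* Consider the stationary process at times $t\ge v$. Put $X_t=p_t(1)-\nu_1$ and $X_{t+1}=X_t+\theta Z_t$. The response $A_{t-v}$ is not consulted before trial $t$. Given $p_0,\dots,p_t$, it therefore has law $p_{t-v}$. Using $\nu\Pi=\rho\nu$, we find

$$E[Z_t\mid p_0,\dots,p_t]=\rho'X_{t-v}-\rho X_t-(c_1-c_2)X_tX_{t-v}.\tag{4.2}$$

By (2.19), $E|X_t|^3=O(\theta^{3/2})$ and $EZ_t^2=\sigma^2+O(\theta^{1/2})$. Let $H(s)=EX_tX_{t-s}$. Since $EZ_t=0$, (4.2) gives

$$\alpha_1-\nu_1=-\frac{c_1-c_2}{\rho-\rho'}\,H(v).\tag{4.3}$$

Computing $EX_{t+1}X_{t-s}$ and $EX_{t+1}^2$ from (4.2), we get

$$H(s+1)=(1-\theta\rho)H(s)+\theta\rho'H(v-s)+O(\theta^{5/2}),\qquad0\le s<v,\tag{4.4}$$

$$\rho H(0)-\rho'H(v)=\tfrac12\theta\sigma^2+O(\theta^{3/2}).\tag{4.5}$$

The continuous analogues of these equations describe the delayed Ornstein–Uhlenbeck process of Küchler and Mensch [10], and suggest the function

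$$H_0(s)=\frac{\theta\sigma^2}{2\Omega}\cdot\frac{e^{-\Omega\theta s}+\beta e^{-\Omega\theta(v-s)}}{1-\beta e^{-\Omega\theta v}}.$$

The identities $\rho-\rho'\beta=\Omega$ and $\rho'-\rho\beta=\beta\Omega$ show that $H_0$ satisfies (4.5) with no error and (4.4) with error $O(\theta^3)$.

Let $Q=\max_{0\le s\le v}|H(s)-H_0(s)|$. Then (4.5) for $s=0$, followed by induction using (4.4), gives

$$|H(s)-H_0(s)|\le\frac{|\rho'|}{\rho}\,Q+C\theta^{3/2},\qquad0\le s\le v.$$

As $|\rho'|<\rho$, we conclude that $Q=O(\theta^{3/2})$. Substituting $H_0(v)$ in (4.3) proves (4.1). ∎

We close with some remarks on these theorems.

First, when $c_1=c_2$, (4.3) shows that the lag has no effect on the asymptote. Otherwise it enters the first correction only through the product $\theta v$. Suppose that $c_1\ne c_2$, $\sigma^2>0$ and $\det\Pi<0$. Then $\beta<0$, and the correction changes sign at $\theta v=\Omega^{-1}\log(1/|\beta|)$. For shorter lags it is directed against the response with the larger $c_i$, and for longer lags it favors that response.

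Second, the orders of magnitude in the Corollary cannot be improved in general. Take the two-response Estes model with every trial reinforced and $a=\pi_{11}-\pi_{21}>0$. Let $D_n$ be the difference between the learning curves from the initial conditions consisting entirely of response 1 and entirely of response 2. Then

$$D_{n+1}=(1-\theta)D_n+\theta a\sum_\ell\kappa_\ell D_{n-\ell},\qquad D_n=1\ \text{ for }n\le0.$$

Induction gives $D_n\ge a\,\kappa[n,\infty)$. For a fixed lag and $\theta\le1/2$ it also gives $D_n\ge e^{-B}e^{-Bn/(v+1/\theta)}$, with $B=\max\{4,\,2\log(1/a)\}$.

Third, our positivity assumption is stronger than that of [11], which in the Estes model asks only for one positive column of $\Pi$. The uniform rate is false under that weaker assumption. Take two responses, $v=0$, $\pi_{21}=0$, $\pi_{12}>0$ and $\pi_{11}>\pi_{22}>0$. The model is ergodic by [11], and $\alpha_1=0$ because $p(1)=0$ is absorbing. Let $\theta\to0$ with $\theta n\to t$. By the usual approximation for slow learning [12], $P(A_n=1)$ tends to the value at time $t$ of the solution of

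$$\dot y=y\big(\pi_{11}-\pi_{22}-(c_1-c_2)y\big),\qquad y(0)=p_0(1).$$

If $y(0)>0$, this solution stays away from zero. No bound of the form $Ce^{-b\theta n}$ can therefore hold uniformly in $\theta$.

Finally, the smallness of $\theta$ is used in Lemma 2.3 to keep the process near $\nu$, and in Lemma 2.4 to make a single response nearly invisible. We do not know whether a positive schedule is ergodic for every lag distribution when $\theta$ is not small.
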